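# The eigenfunction assumption of distributed learning for Gaussian and smooth radial kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Error bounds for distributed kernel learning often assume that the normalized eigenfunctions of the integral operator are bounded in $L^{2k}$ for some $2<k\le\infty$. Guo, Lin and Zhou asked whether Gaussian kernels on $[0,1]^d$ have this property. We prove, for every dimension and kernel width, that a design density in $L^q([0,1]^d)$ with this property exists if and only if $q<2(k-1)/(k-2)$, the threshold being $2$ for $k=\infty$. The assumption fails for every bounded density and holds for the product Chebyshev density. In dimension one, for any Borel probability measure of infinite support, it holds exactly when the orthonormal polynomials of the measure are bounded in the same norm. We also treat radial kernels with a nonincreasing spectral density, under any bounded design density of compact support. For these, analyticity of the kernel rules out every $k>2$, and infinite differentiability rules out $k=\infty$.

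Keywords: distributed learning, eigenfunction assumption, Gaussian kernel, integral operator, orthogonal polynomial

## 1. Introduction

A divide-and-conquer algorithm fits a kernel estimator on each of several data subsets and averages the results. The admissible number of subsets depends on how many observations a machine needs before its empirical integral operator resembles the population one. Zhang, Duchi and Wainwright [23] controlled this number through an assumption on eigenfunctions. Similar assumptions are used for regularization in kernel spaces [14] and for Gaussian process bandits [20]. This paper studies when the assumption is true.

Let $K$ be a continuous positive semidefinite kernel on $\mathbf R^d$ with reproducing kernel Hilbert space $(\mathcal H_K,\|\cdot\|_K)$, and put $K_x=K(\cdot,x)$. The inputs follow a Borel probability measure $\rho$ of compact support, called the design. We write $\|\cdot\|_p$ for the norm of $L^p(\rho)$. The integral operator

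$$L_Kf=\int f(x)K_x\,d\rho(x)$$

has positive eigenvalues $\lambda_i$, listed in nonincreasing order, with continuous eigenfunctions $e_i$ that are orthonormal in $L^2(\rho)$. Its effective dimension is $\mathcal N(\lambda)=\sum_i\lambda_i/(\lambda_i+\lambda)$.

For $2<k\le\infty$, we say that $(K,\rho)$ satisfies the *eigenfunction assumption* $(\mathrm E_k)$ if some choice of these eigenfunctions obeys

$$\sup_i\|e_i\|_{2k}\le A<\infty. \tag{1}$$

Thus a statement that $(\mathrm E_k)$ fails applies to every choice of eigenbasis.

**Example 1 (Laplace kernel).** For $K(x,y)=e^{-|x-y|}$ and the uniform design on $[0,1]$, the eigenfunctions are sinusoids, and $(\mathrm E_\infty)$ holds.

**Example 2 (Gaussian kernel).** For $\tau>0$, let

$$K(x,y)=\exp(-\tau|x-y|^2/2). \tag{2}$$

Its eigenfunctions on a cube have no known explicit form. In their study of distributed spectral algorithms, Guo, Lin and Zhou [8, section 3] left open whether a kernel (2) on $[0,1]^d$ satisfies (1) for a general Borel design. They also raised the problem of how (1) behaves when the design is multiplied by a density.

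The main purpose of this paper is to answer the question in example 2. We find the exact degree of unboundedness that (1) demands of the design density, and in dimension one we characterize all admissible designs. We then show that the obstruction extends to a large class of smooth radial kernels.

## 2. Main results

The results are stated in terms of the smoothness of the kernel and the integrability of the design density. Theorems 1–4 need no lower bound on the density and no regularity of its support.

### *2.1. Monotone radial kernels and examples*

**Definition 1.** A kernel is *monotone radial* if

$$K(x,y)=(2\pi)^{-d}\int_{\mathbf R^d}S(|\xi|)e^{\mathrm i\xi\cdot(x-y)}d\xi,$$

where $S:(0,\infty)\to[0,\infty)$ is nonincreasing and $0<\int S(|\xi|)d\xi<\infty$. It has *smoothness* $s>0$ if $\int|\xi|^sS(|\xi|)d\xi<\infty$. It is *analytic* if $\int e^{a|\xi|}S(|\xi|)d\xi<\infty$ for some $a>0$.

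Such a kernel is $C^\infty$ exactly when it has smoothness $s$ for all $s>0$.

**Example 3 (Scale mixtures).** Every mixture of the kernels (2) over $\tau\in(0,\infty)$ is monotone radial. This includes the Matérn kernels. It also includes the inverse multiquadric and rational quadratic kernels $(1+c|x-y|^2)^{-t}$ with $c,t>0$, which are analytic, as is (2) itself.

**Definition 2.** Let $Q$ be the convex hull of $\operatorname{supp}\rho$. We say that $\rho$ is $L^q$ *near the boundary* if its restriction to some open neighborhood of $\partial Q$ has a Lebesgue density in $L^q$.

Away from that neighborhood the measure is arbitrary. For $2<k\le\infty$ and $1\le q\le\infty$, put

$$q_k=\frac{2(k-1)}{k-2},\qquad q_\infty=2,\qquad \gamma(k,q)=2\Big(1-\frac1k\Big)\Big(1-\frac1q\Big)-1. \tag{3}$$

Then $\gamma(k,q)\le1$, and $\gamma(k,q)$ has the sign of $q-q_k$.

### *2.2. The exact threshold for Gaussian kernels*

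The results of this subsection are proved in section 6.

**Theorem 1.** *Let $K$ be the Gaussian kernel (2), with any $d\ge1$ and $\tau>0$, and let $2<k\le\infty$.*

*(i) If $\rho$ is $L^{q_k}$ near the boundary, then $(\mathrm E_k)$ fails.*

*(ii) Let $\rho$ have density proportional to $\prod_{l=1}^d(x_l(1-x_l))^{-a}$ on $[0,1]^d$. Then $(\mathrm E_k)$ holds if $1/q_k<a\le1/2$, and $(\mathrm E_\infty)$ holds if $a=1/2$.*

*Consequently, $(\mathrm E_k)$ holds for some probability density in $L^q([0,1]^d)$ if and only if $q<q_k$.*

In dimension one we can describe the individual eigenfunctions. Let $p_0,p_1,\dots$ be the orthonormal polynomials of $\rho$, and let $1/h_n>0$ be the leading coefficient of $p_n$. In the next two statements the eigenpairs are also indexed from $0$.

**Theorem 2.** *Let $K$ be the Gaussian kernel (2) with $d=1$. There is a constant $C$, depending only on $\tau$, such that for every Borel probability measure $\rho$ on $[0,1]$ of infinite support and all $n,i\ge0$,*

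$$C^{-1}\frac{\tau^nh_n^2}{n!}\le\lambda_n\le C\frac{\tau^nh_n^2}{n!},\qquad \Big|\int e_np_i\,d\rho\Big|\le C2^{-|n-i|}. \tag{4}$$

*For every $2\le p\le\infty$, we have $\sup_n\|e_n\|_p<\infty$ if and only if $\sup_n\|p_n\|_p<\infty$.*

In particular, the validity of (1) in dimension one does not depend on the kernel width.

**Corollary 1.** *Let $K$ be the Gaussian kernel with $d=1$. For the uniform design on $[0,1]$, we have $\max_{i\le n}\|e_i\|_\infty\asymp\sqrt n$, while $\sup_n\|e_n\|_p<\infty$ for $2\le p<4$. If $d\rho=P(x)(x(1-x))^{-1/2}dx$ with $P$ positive and Hölder continuous on $[0,1]$, then $(\mathrm E_\infty)$ holds.*

### *2.3. Analytic and smooth kernels*

The results of this subsection are proved in section 5.

**Theorem 3.** *Let $K$ be an analytic monotone radial kernel and $2<k\le\infty$. If $\rho$ is $L^q$ near the boundary for some $q>q_k$, then every eigenbasis satisfies*

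$$\sup_{i\ge1}i^{-b}\|e_i\|_{2k}=\infty\qquad\text{for all }\ 0\le b<\frac{\gamma(k,q)}{2d}.$$

For bounded densities the range is $b<(1-2/k)/(2d)$. By corollary 1, this exponent cannot be increased when $d=1$ and $k=\infty$.

**Theorem 4.** *Let $K$ be a monotone radial kernel of smoothness $s$. Suppose that $\rho$ has a density bounded by $B$ and a support of diameter $R$. Then every eigenbasis satisfies*

$$\sup_i\|e_i\|_\infty^2\ge\frac{c_d\,s}{BR^d},$$

*where $c_d>0$ depends only on $d$. In particular, if $K$ is $C^\infty$, then $(\mathrm E_\infty)$ fails for every bounded density of compact support.*

This failure affects the operator estimates on which distributed learning rests. For a sample $D$ of inputs, let $L_{K,D}=|D|^{-1}\sum_{x\in D}K_x\otimes K_x$. The error analysis in [8] is organized around products such as

$$\Xi_D(\lambda)=\|(L_K+\lambda I)^{1/2}(L_{K,D}+\lambda I)^{-1/2}\|,$$

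with the operator norm taken on $\mathcal H_K$. Under $(\mathrm E_\infty)$, matrix concentration keeps $\Xi_D(\lambda)$ bounded with high probability once $|D|$ is a large multiple of $A^2\mathcal N(\lambda)\log\mathcal N(\lambda)$; see [9]. For analytic kernels on the cube, nearly the square of this sample size is necessary.

**Corollary 2.** *Let $K$ be an analytic monotone radial kernel, and let $\rho$ have a density on $[0,1]^d$ bounded above and away from zero. Fix $0<\varepsilon<1$. If $D$ is drawn independently from $\rho$ and $1\le|D|\le\mathcal N(\lambda)^{2-\varepsilon}$, then $\Xi_D(\lambda)\to\infty$ in probability as $\lambda\to0$.*

## 3. Related work and discussion

Assumption (1) was removed from the analysis of distributed least squares in [13], and from that of distributed spectral algorithms in [3, 8, 12]. The price is a restriction on the number of machines that can be stronger than the one in [23]. Those papers do not decide whether (1) holds, and Blanchard and Mücke [3] ask which properties of a kernel imply it. For recent bounds on effective dimension and information gain, see [10].

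Zhou [24] constructed a $C^\infty$ Mercer kernel whose eigenfunctions are not uniformly bounded. Minh, Niyogi and Yao [15] obtained examples on spheres, including the Gaussian kernel, from spherical harmonics. These examples use explicit eigenfunctions. Theorem 4 shows that among $C^\infty$ monotone radial kernels with bounded, compactly supported design densities, unboundedness has no exceptions. In the other direction, Dommel and Pichler [6] gave polynomial upper bounds for Gaussian eigenfunctions. Corollary 1 gives the exact order for the uniform design on an interval.

Logarithmic asymptotics of the eigenvalues go back to Widom [21]. Filonov and Pushnitski [7] related the $n$th root asymptotics of Toeplitz eigenvalues on the Fock space to orthogonal polynomials. Barthelmé and Usevich [1] showed that eigenvectors of kernel matrices tend to discrete orthogonal polynomials as the kernel becomes flat. Theorem 2 keeps the width fixed, loses only a constant factor, and is uniform in the index and the measure.

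For the Gaussian kernel on an interval, theorem 2 also identifies the change of measure problem of [8] with a classical one: which weights have bounded orthonormal polynomials? This is Steklov's problem, and Rakhmanov's counterexample [18] shows how delicate it is.

Our lower bounds pass through leverage functions, which Pauwels, Bach and Vert [17] interpret as regularized Christoffel functions. Under a Bernstein–Markov condition, their polynomial counterparts converge to an equilibrium measure [2]. On an interval this measure is the arcsine law, whose density just fails to be square integrable. That suggests the threshold (3), but our proof does not use this convergence, and it applies to irregular supports and at the critical exponent. The quadratic sample size in corollary 2 has a known counterpart for polynomial least squares [5].

Two further ideas are borrowed. Lemma 1 uses the gradient of a logarithmic Laplace transform as a change of variables, as in Klartag [11]. The integral in proposition 2 is that of the Yovits–Jackson formula for causal Wiener filtering [22].

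**Remark.** The last assertion of theorem 4 is false without smoothness, by example 1, and false without boundedness of the density, by theorem 1(ii). Smooth periodic kernels show that some condition on the spectrum is needed too. We do not characterize all admissible Gaussian designs when $d\ge2$, and we do not decide (1) for Matérn kernels in those dimensions.

## 4. Cap estimates for bounding Christoffel functions

Let $\mathcal P_n$ be the space of polynomials of total degree at most $n$. We write $|E|$ for Lebesgue measure and $v_d$ for the volume of the unit ball. The constants $c,C>0$ may change from line to line.

Rigid motions and dilations preserve $\mathcal P_n$, our classes of kernels and the norms $\|e_i\|_p$. For the lower bounds we may therefore assume that $\operatorname{supp}\rho$ has diameter $1$ and contains $0$ and $u=(1,0,\dots,0)$. Then

$$\operatorname{supp}\rho\subset\{|x|\le1\}\cap\{|x-u|\le1\}\subset[0,1]\times[-1,1]^{d-1}. \tag{5}$$

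The extreme points of $Q$ lie in the support. Hence a design that is $L^q$ near the boundary has a nonzero absolutely continuous part, and its reciprocal Christoffel function

$$\Lambda_n(x)=\sup\{p(x)^2:p\in\mathcal P_n,\ \|p\|_2\le1\}$$

is finite. The goal of this section is the following estimate.

**Proposition 1.** *Let $2<k\le\infty$, $q_k\le q<\infty$ and $\gamma=\gamma(k,q)$. If $\rho$ is $L^q$ near the boundary, then $\sup_{n\ge1}n^{-d-\gamma}\|\Lambda_n\|_k=\infty$.*

We shall construct polynomials concentrated on thin caps of $Q$ and average over their directions. Let $h(\theta)=\max_{x\in Q}\theta\cdot x$, and let $\nu$ be the uniform probability measure on the unit sphere. For a unit vector $v$ and $x\in Q$, set

$$t_v(x)=h(v)-v\cdot x\in[0,1],\qquad W_\delta(x)=\nu\{v:t_v(x)\le\delta\}.$$

The overlap of the caps $\{t_v\le\delta\}$ can be bounded independently of the shape of $Q$.

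**Lemma 1.** *For all $\delta>0$, we have $\int_QW_\delta(x)^2dx\le C_d\delta^d$.*

**Proof.** Define

$$Z(x)=\int_{|\theta|\le1/\delta}e^{\theta\cdot x-h(\theta)}d\theta,\qquad F=\log Z.$$

For $x\in Q$, the integrand is at most $1$. It is at least $1/e$ when $t_{\theta/|\theta|}(x)\le\delta$. Thus $Z(x)\ge e^{-1}v_d\delta^{-d}W_\delta(x)$.

The gradient and Hessian of $F$ are the mean $m_x$ and covariance $\Sigma_x$ of the probability density $e^{\theta\cdot x-h(\theta)}/Z(x)$ on $\{|\theta|\le1/\delta\}$. Since $\Sigma_x$ is positive definite, $\nabla F$ is injective. Its values lie in that ball, so a change of variables gives

$$\int_Q\det\Sigma_x\,dx\le v_d\delta^{-d}.$$

By Markov's inequality, the ellipsoid $\{(\theta-m_x)^T\Sigma_x^{-1}(\theta-m_x)\le2d\}$ has probability at least $1/2$. Its volume is $v_d(2d)^{d/2}(\det\Sigma_x)^{1/2}$, and for $x\in Q$ the density is at most $1/Z(x)$. Hence $Z(x)^2\le C_d\det\Sigma_x$ on $Q$. Combining the three estimates proves the lemma. □

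For an integer $l\ge1$, define the polynomial $G_l$ of degree $l-1$ by $G_l(\sin^2\phi)=(\sin l\phi/(l\sin\phi))^2$. It satisfies

$$G_l(0)=1,\qquad 0\le G_l(t)\le\min\{1,(l^2t)^{-1}\}\ \text{ on }[0,1],\qquad G_l\ge4/\pi^2\ \text{ on }[0,l^{-2}]. \tag{6}$$

**Proof of proposition 1.** Suppose that $\|\Lambda_n\|_k\le Cn^{d+\gamma}$ for all $n\ge1$.

*Step 1: a uniform bound for polynomials.* Since $k>2$ and $\gamma\le1$, every $p\in\mathcal P_n$ satisfies

$$\|p\|_4\le\|\Lambda_n\|_k^{1/2}\|p\|_2\le Cn^{(d+1)/2}\|p\|_2.$$

As in Moser's iteration, we apply this to $p^{2^j}$ and obtain

$$\|p\|_{2^{j+2}}\le\big(C(2^jn)^{(d+1)/2}\big)^{2^{-j}}\|p\|_{2^{j+1}},\qquad j\ge0.$$

Multiplying these inequalities yields

$$\max_{\operatorname{supp}\rho}|p|\le Cn^{d+1}\|p\|_2,\qquad p\in\mathcal P_n. \tag{7}$$

*Step 2: concentration on caps.* For a unit vector $v$, let

$$g_{j,v}=\prod_{i=0}^jG_{2^i}(t_v)\in\mathcal P_{2^{j+1}}.$$

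Then $g_{0,v}=1$, and $\|g_{j,v}\|_2$ is nonincreasing in $j$. Each $g_{j,v}$ equals $1$ at a point of the support where $t_v=0$. By (7),

$$\|g_{J,v}\|_2^2\ge c\,4^{-(d+1)J}, \tag{8}$$

with $c$ independent of $v$ and $J$.

Put $H=4^{d+2}$. Call $j\ge1$ *good for $v$* if $\|g_{j,v}\|_2^2\ge2H^{-2}\|g_{j-1,v}\|_2^2$. If more than half of the indices $1,\dots,J$ were not good, we would have $\|g_{J,v}\|_2^2\le4^{-(d+3/2)J}$. This contradicts (8) once $J$ exceeds a number independent of $v$. Averaging over $v$, we find infinitely many $j$ that are good for a set of directions of $\nu$-measure at least $1/3$.

Fix such a $j$, and put $n=2^{j+1}$ and $\delta=H4^{-j}=4H/n^2$. If $j$ is good for $v$, then (6) gives

$$\int_{\{t_v>\delta\}}g_{j,v}^2\,d\rho\le H^{-2}\|g_{j-1,v}\|_2^2\le\tfrac12\|g_{j,v}\|_2^2.$$

Since $\Lambda_n\ge g_{j,v}^2/\|g_{j,v}\|_2^2$, it follows that $\int_{\{t_v\le\delta\}}\Lambda_n\,d\rho\ge1/2$. Integration over $v$ yields

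$$\int\Lambda_nW_\delta\,d\rho\ge\frac16. \tag{9}$$

*Step 3: comparison with the density.* The function $W_\delta$ vanishes outside $U_\delta=\{x\in Q:\operatorname{dist}(x,\partial Q)\le\delta\}$, and $|U_\delta|\le C\delta$ by convexity. For small $\delta$, the measure $\rho$ has a density $P\in L^q$ on $U_\delta$.

Let $k'$ and $q'$ be the conjugate exponents, so that $k'q'=2/(1+\gamma)\le2$. Hölder's inequality and lemma 1 give

$$\begin{aligned}\frac16&\le\|\Lambda_n\|_k\,\|P\|_{L^q(U_\delta,dx)}^{1/k'}\,\|W_\delta\|_{L^{k'q'}(U_\delta,dx)}\\&\le C\|\Lambda_n\|_k\,\|P\|_{L^q(U_\delta,dx)}^{1/k'}\,\delta^{d/2}|U_\delta|^{\gamma/2}\le C\|P\|_{L^q(U_\delta,dx)}^{1/k'}.\end{aligned}$$

Because $q<\infty$, the last expression tends to zero as $j\to\infty$. This is a contradiction. □

## 5. Deriving lower bounds for smooth radial kernels

In this section $K$ is monotone radial. For a finite measure $\mu$ of compact support, let $T_\mu=\int K_x\otimes K_x\,d\mu$, acting on $\mathcal H_K$. Its leverage function is

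$$\mathcal N_x(\lambda;\mu)=\langle K_x,(T_\mu+\lambda I)^{-1}K_x\rangle_K=\sup_{0\ne f\in\mathcal H_K}\frac{f(x)^2}{\int f^2d\mu+\lambda\|f\|_K^2}. \tag{10}$$

It decreases when $\mu$ increases. We abbreviate $\mathcal N_x(\lambda;\rho)$ to $\mathcal N_x(\lambda)$.

Functions in the null space of $T_\rho$ vanish on $\operatorname{supp}\rho$. So on the support we have $\mathcal N_x(\lambda)=\sum_i\frac{\lambda_i}{\lambda_i+\lambda}e_i(x)^2$. For every eigenbasis, therefore,

$$\|\mathcal N_\cdot(\lambda)\|_k\le\sum_i\frac{\lambda_i}{\lambda_i+\lambda}\|e_i\|_{2k}^2. \tag{11}$$

Under (1), the right side is at most $A^2\mathcal N(\lambda)$. We first bound $\mathcal N(\lambda)$ from above and then $\mathcal N_x(\lambda)$ from below.

**Lemma 2.** *Assume (5). For an integer $j\ge1$ and $0<\eta\le1$, put*

$$\mathcal R(j,\eta)=\int S(|\xi|)\min\Big\{1,\frac{(\eta|\xi|)^j}{j!}\Big\}^2d\xi.$$

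*Then $\mathcal N(\lambda)\le C_d(j/\eta)^d+\mathcal R(j,\eta)/\lambda$, and $\lambda_i\le\mathcal R(j,\eta)$ for $i>C_d(j/\eta)^d$.*

**Proof.** Partition the unit ball into at most $C_d\eta^{-d}$ sets, each contained in a ball of radius $\eta$. Let $\Pi$ be the orthogonal projection in $L^2(\rho)$ onto piecewise polynomials of degree less than $j$. Its rank is at most $C_d(j/\eta)^d$. Taylor's formula on each piece gives

$$\operatorname{Tr}((I-\Pi)L_K)=(2\pi)^{-d}\int S(|\xi|)\,\|(I-\Pi)e^{\mathrm i\xi\cdot x}\|_2^2\,d\xi\le\mathcal R(j,\eta).$$

The operator $L_K(L_K+\lambda I)^{-1}$ is bounded above by both $I$ and $L_K/\lambda$. Splitting its trace along $\Pi$ proves the first claim. The min-max principle proves the second. □

Let $|p|_1$ denote the sum of the absolute values of the coefficients of a polynomial $p$.

**Lemma 3.** *Let $n\ge1$ and $0<\omega\le n$, with $S(\omega)>0$. There is a function $\chi$ with $\chi(0)=1$ and $|\chi|\le1$ such that*

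$$\|\chi p\|_K^2\le\Big(\frac{8\sqrt d\,n}{\omega}\Big)^{2n+d}\frac{|p|_1^2}{S(\omega)},\qquad p\in\mathcal P_n.$$

*If $\omega\le1$, then also $\chi\ge1/2$ on the unit ball.*

**Proof.** Put $\theta=2\sqrt d\,n/\omega\ge2$ and

$$\chi(x)=\prod_{l=1}^d\Big(\frac{\sin(x_l/\theta)}{x_l/\theta}\Big)^{n+1}.$$

We have $|\chi(x)p(x)|\le|p|_1\theta^n\prod_l\max\{1,|x_l|/\theta\}^{-1}$, so $\int(\chi p)^2dx\le|p|_1^2\theta^{2n}(4\theta)^d$.

The Fourier transform of $\chi p$ is supported in $[-(n+1)/\theta,(n+1)/\theta]^d\subset\{|\xi|\le\omega\}$. The norm bound follows from $\|f\|_K^2=(2\pi)^{-d}\int|\hat f(\xi)|^2/S(|\xi|)\,d\xi$ and the monotonicity of $S$. Finally, if $\omega\le1$ and $|x|\le1$, then $\chi(x)\ge1-(n+1)|x|^2/(6\theta^2)\ge1/2$. □

We also use the inequality of Brudnyi and Ganzburg [4]: if $E$ is a subset of positive measure of a convex body $V\subset\mathbf R^d$, then

$$\sup_V|p|\le(4d|V|/|E|)^n\sup_E|p|,\qquad p\in\mathcal P_n.$$

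It implies that every finite measure $\mu$ on $[-1,1]^d$ with a nonzero absolutely continuous part satisfies

$$|p|_1\le C_\mu^n\|p\|_{L^2(\mu)},\qquad p\in\mathcal P_n,\ n\ge1. \tag{12}$$

Indeed, $\mu$ dominates a positive multiple of Lebesgue measure on a fixed set of positive measure. By Markov's inequality, $|p|\le C\|p\|_{L^2(\mu)}$ on at least half of that set. The cited inequality then bounds $p$ on the cube, and expansion in products of Chebyshev polynomials bounds its coefficients.

**Lemma 4.** *Suppose that $\rho$ has a nonzero absolutely continuous part. There is a constant $C_0\ge2$ with the following property. Put $\mu_n=(C_0n)^{-2n}$. For each $n\ge1$, some function $\chi_n$ with $1/2\le\chi_n\le1$ on $\operatorname{supp}\rho$ satisfies*

$$\mu_n\|\chi_np\|_K^2\le2^{-n}\|p\|_2^2,\qquad p\in\mathcal P_n.$$

*In particular, $\Lambda_n(x)\le8\mathcal N_x(\mu_n)$ on $\operatorname{supp}\rho$.*

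**Proof.** We may assume (5). Fix $\omega\in(0,1]$ with $S(\omega)>0$, and combine lemma 3 with (12). For the last claim, take $f=\chi_np$ in (10). □

**Proof of theorem 3.** Since the inequality for $b$ is strict, we may assume $q<\infty$. Take $a$ from definition 1 and put $\eta=\min\{1,a/4\}$. From $(2\eta|\xi|)^j/j!\le e^{2\eta|\xi|}$ we get $\mathcal R(j,\eta)\le C4^{-j}$. Lemma 2 then gives $\lambda_i\le C\exp(-ci^{1/d})$. Splitting the sum at a large multiple of $\log^d(1/\lambda)$, we obtain

$$\sum_i\frac{\lambda_i}{\lambda_i+\lambda}\,i^{2b}\le C\big(\log(1/\lambda)\big)^{d+2bd},\qquad0<\lambda\le1/2. \tag{13}$$

Suppose that $\|e_i\|_{2k}\le Ai^b$ for all $i$. Lemma 4, (11) and (13) yield

$$\|\Lambda_n\|_k\le C(n\log(n+1))^{d+2bd}.$$

As $2bd<\gamma(k,q)$, this contradicts proposition 1. □

**Proof of corollary 2.** We work in the original coordinates of the cube. For small $\lambda$, let $n$ be the largest integer with $\mu_n\ge\lambda$. By (13) with $b=0$, we have $\mathcal N(\lambda)\le C(n\log n)^d$. The corner $E=[0,n^{-2+\varepsilon/2}]^d$ therefore satisfies $|D|\rho(E)\to0$. So $D$ misses $E$ with probability tending to one.

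Fix an integer $M>2d/\varepsilon$. Put $l=\lfloor n/(dM)\rfloor$ and $p(x)=\prod_{i=1}^dG_l(x_i)^M\in\mathcal P_n$. By (6), $\|p\|_2^2\ge cn^{-2d}$, whereas $p^2\le Cn^{-M\varepsilon}$ on $[0,1]^d\setminus E$. If $D$ misses $E$, the function $f=\chi_np$ of lemma 4 gives

$$\Xi_D(\lambda)^2\ge\frac{\|f\|_2^2}{|D|^{-1}\sum_{x\in D}f(x)^2+\lambda\|f\|_K^2}\ge\frac{1/4}{Cn^{2d-M\varepsilon}+2^{-n}}.$$

The right side tends to infinity. □

For kernels that are not analytic, polynomials may have too large a norm to serve as test functions. We need a second lower bound on the leverage at a boundary point.

**Proposition 2.** *Assume (5), and let the density of $\rho$ be at most $B$. Then*

$$I(\lambda):=\int_{\mathbf R^d}\log\Big(1+\frac{BS(|\xi|)}{\lambda}\Big)d\xi\le(2\pi)^dB\,\mathcal N_0(\lambda).$$

**Proof.** Let $\rho_t$ be $B$ times Lebesgue measure on $V_t=\{|x|\le t\}$, and put $\Phi(t)=\operatorname{Tr}\log(I+T_{\rho_t}/\lambda)$.

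For $t\ge1$, the ball $tu+V_t$ contains $\operatorname{supp}\rho$ and has $0$ on its boundary. Invariance under rigid motions and the monotonicity of (10) give $\mathcal N_x(\lambda;\rho_t)\le\mathcal N_0(\lambda)$ whenever $|x|=t$. The map $t\mapsto T_{\rho_t}$ is continuously differentiable in trace norm. Hence, with $\sigma$ denoting surface measure,

$$\Phi'(t)=B\int_{|x|=t}\mathcal N_x(\lambda;\rho_t)\,d\sigma(x)\le B\mathcal N_0(\lambda)\frac{d}{dt}|V_t|.$$

Thus $\Phi(t)\le\Phi(1)+B\mathcal N_0(\lambda)|V_t|$.

The nonzero eigenvalues of $T_{\rho_t}$ are those of the Fourier multiplier $BS(|\xi|)$ compressed to $L^2(V_t,dx)$. Let $\{f_j\}$ be an orthonormal eigenbasis of this compression. Each $(2\pi)^{-d}|\hat f_j|^2$ is a probability density, and the mean of $BS$ under it is the $j$th eigenvalue. Parseval's identity gives $\sum_j|\hat f_j(\xi)|^2=|V_t|$. By Jensen's inequality,

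$$\Phi(t)\ge(2\pi)^{-d}|V_t|\,I(\lambda).$$

Divide the two bounds by $|V_t|$ and let $t\to\infty$. □

**Proof of theorem 4.** After rescaling we may assume (5), with $B$ now standing for the original $BR^d$. Note that $B\ge1/v_d$. We may suppose that $A=\sup_i\|e_i\|_\infty$ is finite. Since $0\in\operatorname{supp}\rho$,

$$\mathcal N_0(\lambda)\le A^2\mathcal N(\lambda). \tag{14}$$

By lemma 4, $L_K$ has infinite rank, so $\mathcal N(\lambda)\to\infty$ as $\lambda\to0$. In steps 1 and 2, all constants depend only on $d$. Put

$$J(\lambda)=\int\min\{1,S(|\xi|)/\lambda\}\,d\xi.$$

*Step 1: a dichotomy.* We claim that, for each integer $n\ge1$ with $v_dn^d\ge J(\lambda)$,

$$\mathcal N_0(\lambda)\ge cn^{d+1}/B\qquad\text{or}\qquad\mathcal N(\lambda)\le C_1n^d+J(\lambda). \tag{15}$$

Consider the Legendre reproducing kernels of degree $l=\lfloor n/d\rfloor$ at the point $0$, for the intervals $[0,1]$ and $[-1,1]$. Normalized to equal $1$ at $0$, they have squared $L^2$ norms $(l+1)^{-2}$ and $O((l+1)^{-1})$. Their product, with the first used in the variable $x_1$ and the second in the other variables, is a polynomial $p\in\mathcal P_n$ with

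$$p(0)=1,\qquad\int_{[0,1]\times[-1,1]^{d-1}}p^2dx\le Cn^{-d-1}.$$

By (12) for Lebesgue measure on this box, $n^{d+1}|p|_1^2\le b_1^{2n}$ for some $b_1\ge1$. Put $b_2=8\sqrt d\,b_1$.

Suppose first that $S(\omega)\ge\lambda(b_2n/\omega)^{2n+d}$ for some $\omega\in(0,n]$. Lemma 3 gives $\lambda\|\chi p\|_K^2\le n^{-d-1}$, and we also have $\|\chi p\|_2^2\le CBn^{-d-1}$. The first alternative in (15) follows from (10).

Otherwise the reverse inequality holds for all $\omega\in(0,n]$. Apply lemma 2 with $j=n+1$ and $\eta=1/(eb_2)$. Since $j!\ge(n/e)^j$, the region $|\xi|\le n$ contributes to $\mathcal R(j,\eta)/\lambda$ at most

$$\int_{|\xi|\le n}\Big(\frac{|\xi|}{b_2n}\Big)^{2-d}d\xi\le Cn^d.$$

The monotonicity of $S$ and the condition $v_dn^d\ge J(\lambda)$ force $S(|\xi|)\le\lambda$ for $|\xi|>n$. That region therefore contributes at most $J(\lambda)$, and the second alternative holds.

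*Step 2: the effective dimension.* Let $C_2=\max\{2,2^{d+1}C_1/v_d\}$. We show that

$$\mathcal N(\lambda)\le C_2J(\lambda)\qquad\text{for all sufficiently small }\lambda. \tag{16}$$

Take $n=\lfloor(\mathcal N(\lambda)/(2C_1))^{1/d}\rfloor$. For small $\lambda$, we have $2C_1n^d\le\mathcal N(\lambda)\le2^{d+1}C_1n^d$. If $\mathcal N(\lambda)>C_2J(\lambda)$, then $v_dn^d\ge J(\lambda)$ and the second alternative in (15) is false. The first alternative and (14) then give $n\le CA^2B$. This is impossible for small $\lambda$, because $n\to\infty$.

*Step 3: a differential inequality.* Since $B\ge1/v_d$,

$$J(\lambda)\le C_d\int\frac{BS(|\xi|)}{BS(|\xi|)+\lambda}\,d\xi=-C_d\lambda I'(\lambda).$$

Combining this with proposition 2, (14) and (16), we get $I(\lambda)\le-M\lambda I'(\lambda)$ for small $\lambda$, where $M=C_dA^2B$. Thus $\lambda^{1/M}I(\lambda)$ is nonincreasing near zero, and $I(\lambda)\ge c\lambda^{-1/M}$ as $\lambda\to0$.

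On the other hand, smoothness $s$ and monotonicity imply $S(t)\le Ct^{-s-d}$. A change of scale then gives $I(\lambda)\le C\lambda^{-d/(s+d)}$. Comparing exponents, we obtain $M\ge(s+d)/d$, which proves the theorem. □

## 6. Proving main results for Gaussian kernels

To prove theorem 2, we compare the eigenspaces with spaces of polynomials multiplied by a Gaussian. The center of that Gaussian is chosen to depend on the degree, which keeps the constants independent of the index and the measure.

**Proof of theorem 2.** All constants in this proof depend only on $\tau$, and $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(\rho)$. The $p_i$ form an orthonormal basis of this space. Put $\sigma_i=h_i(\tau^i/i!)^{1/2}$. Since $h_i$ is the least norm of a monic polynomial of degree $i$, we have $h_{i+1}\le h_i$. Hence

$$\sigma_{i+l}\le\sigma_i(\tau^l/l!)^{1/2}. \tag{17}$$

*Step 1: choice of the center.* Let $x_{i,1},\dots,x_{i,i}\in[0,1]$ be the zeros of $p_i$. By the three-term recurrence, their sum is $\sum_{j<i}b_j$, where $b_j=\int xp_j^2\,d\rho\in[0,1]$.

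Fix $n$. Let $z$ be the mean of $b_0,\dots,b_{n-1}$, with $z=0$ if $n=0$. Then

$$\Big|\sum_{j=1}^i(x_{i,j}-z)\Big|\le|i-n|\qquad\text{for all }i. \tag{18}$$

Put $w(x)=e^{-\tau(x-z)^2/2}$ and $\psi_j(x)=(\tau^j/j!)^{1/2}(x-z)^jw(x)$. Then $K(x,y)=\sum_j\psi_j(x)\psi_j(y)$, so

$$\|L_K^{1/2}f\|_2^2=\sum_j\langle f,\psi_j\rangle^2. \tag{19}$$

In particular, $L_K$ is injective and the $e_i$ form an orthonormal basis.

*Step 2: two generating functions.* For each $i$, define $\alpha_l$ and $\beta_l$ by

$$F_i(t)=\prod_{j=1}^i\big(1-(x_{i,j}-z)t\big)=\sum_{l=0}^i\alpha_lt^l,\qquad\beta_l=h_i^{-1}\int(x-z)^{i+l}p_i\,d\rho.$$

Thus $h_ip_i(x)=\sum_l\alpha_l(x-z)^{i-l}$ and $\alpha_0=\beta_0=1$. Orthogonality gives

$$p_i(\zeta)\int\frac{p_i(x)}{\zeta-x}\,d\rho(x)=\int\frac{p_i(x)^2}{\zeta-x}\,d\rho(x).$$

Substituting $\zeta=z+1/t$, we obtain

$$\sum_{l\ge0}\beta_lt^l=\frac1{F_i(t)}\int\frac{p_i(x)^2}{1-(x-z)t}\,d\rho(x).$$

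For complex $|y|\le1/2$, we have $|\log(1-y)+y|\le|y|^2$. Together with (18), this bounds both generating functions by $2\exp(|i-n|/2+i|t|^2)$ on $|t|\le1/2$. Cauchy's estimate on the circle $|t|^2=l/(4(i+l))$ yields

$$\max\{\alpha_l^2,\beta_l^2\}\le4e^{|i-n|}\big(7(i+l)/l\big)^l,\qquad l\ge1.$$

We now use $m!/(m-l)!\ge(m/e)^l$, valid for $1\le l\le m$, with $m=i+l$ and with $m=i$. This gives

$$\sum_{l\ge0}\beta_l^2\tau^l\frac{i!}{(i+l)!}+\sum_{l=0}^i\alpha_l^2\tau^l\frac{(i-l)!}{i!}\le8e^{|i-n|}\Big(1+\sum_{l\ge1}\Big(\frac{14e\tau}{l}\Big)^l\Big)\le Ce^{|i-n|}.$$

By (19), the first sum equals $\sigma_i^{-2}\|L_K^{1/2}(p_i/w)\|_2^2$. The second equals $\sigma_i^2$ times the sum of the squared coefficients of $wp_i$ with respect to the $\psi_j$. Using (19) and the Cauchy–Schwarz inequality for the latter, we conclude that for all $f\in L^2(\rho)$,

$$\|L_K^{1/2}(p_i/w)\|_2\le Ce^{|i-n|/2}\sigma_i,\qquad|\langle f,wp_i\rangle|\le Ce^{|i-n|/2}\sigma_i^{-1}\|L_K^{1/2}f\|_2. \tag{20}$$

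*Step 3: the eigenvalues.* Let $f$ be orthogonal to $wp_0,\dots,wp_{n-1}$. Then $f=\sum_{i\ge n}c_ip_i/w$ with $|c_i|\le\|f\|_2$. By (17) and (20), $\|L_K^{1/2}f\|_2\le C\sigma_n\|f\|_2$. This holds on a subspace of codimension $n$, so $\lambda_n\le C\sigma_n^2$.

Next let $f=\sum_{i\le n}c_iwp_i$. Then $|c_i|\le\|f/w\|_2\le C\|f\|_2$. By (17) and (20),

$$\|f\|_2^2=\sum_{i\le n}c_i\langle f,wp_i\rangle\le C\sigma_n^{-1}\|f\|_2\|L_K^{1/2}f\|_2.$$

This holds on a subspace of dimension $n+1$, so $\lambda_n\ge c\sigma_n^2$. The first part of (4) follows.

*Step 4: the eigenfunctions.* For $j\ge n$, step 3 and (20) give

$$|\langle e_n,p_j/w\rangle|\le\lambda_n^{-1/2}\|L_K^{1/2}(p_j/w)\|_2\le Ce^{(j-n)/2}\sigma_j/\sigma_n.$$

For $j\le n$, they give $|\langle e_n,wp_j\rangle|\le Ce^{(n-j)/2}\sigma_n/\sigma_j$. We apply (17) in these ranges and use the boundedness of $w^{\pm1}$ in the remaining ones. For all $j$, we get

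$$|\langle e_n,p_j/w\rangle|\le C2^{n-j},\qquad|\langle e_n,wp_j\rangle|\le C2^{j-n}.$$

The entire functions $w^{\pm1}$ can be approximated on $[0,1]$ to within $C4^{-l}$ by polynomials of degree less than $l$, uniformly in $z$. Orthogonality therefore gives $|\langle p_j,w^{\pm1}p_i\rangle|\le C4^{-|i-j|}$. Consider the two expansions

$$\langle e_n,p_i\rangle=\sum_j\langle e_n,p_j/w\rangle\langle p_j,wp_i\rangle=\sum_j\langle e_n,wp_j\rangle\langle p_j,p_i/w\rangle.$$

The first is bounded in absolute value by $C2^{n-i}$ and the second by $C2^{i-n}$. This completes the proof of (4).

Finally, expanding each basis in the other gives

$$\|e_n\|_p\le C\sum_i2^{-|n-i|}\|p_i\|_p,\qquad\|p_n\|_p\le C\sum_i2^{-|n-i|}\|e_i\|_p. \tag{21}$$

The stated equivalence follows. □

We need a classical bound for Jacobi polynomials [16]. For $0\le a\le1/2$, the orthonormal polynomials of the density proportional to $(x(1-x))^{-a}$ satisfy

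$$p_n(x)^2\le C\,(x(1-x))^{a-1/2},\qquad0<x<1,\ n\ge0. \tag{22}$$

For finite $k$, they are therefore bounded in $L^{2k}(\rho)$ whenever

$$k(a-1/2)-a>-1. \tag{23}$$

**Proof of theorem 1.** (i) We may assume (5), which only changes $\tau$. The function $S$ is Gaussian, so its moments give $\mathcal R(j,1)\le C^j/j!$. Lemma 2 with $j=3n$ yields

$$\mathcal N(\mu_n)\le Cn^d+\frac{C^{3n}(C_0n)^{2n}}{(3n)!}\le C'n^d.$$

If $(\mathrm E_k)$ held, lemma 4 and (11) would give $\|\Lambda_n\|_k\le8A^2C'n^d$ for all $n$. This contradicts proposition 1 with $q=q_k$, for which $\gamma=0$.

(ii) For $2<k<\infty$, condition (23) is equivalent to $a>1/q_k$. For $a=1/2$, the polynomials are uniformly bounded by (22). Theorem 2 now proves the claim for $d=1$. In dimension $d$, both the kernel and the design are products. Tensor products of the univariate eigenfunctions form an eigenbasis, and their $L^{2k}(\rho)$ norms multiply. This proves (ii).

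If $q\ge q_k$, every density in $L^q([0,1]^d)$ is covered by (i). The density in (ii) belongs to $L^q$ when $aq<1$. Given $q<q_k$, choose $1/q_k<a<\min\{1/q,1/2\}$ if $k<\infty$, and $a=1/2$ if $k=\infty$. This proves the last assertion. □

**Proof of corollary 1.** For the uniform design, $\|p_n\|_\infty=\sqrt{2n+1}$. The first inequality in (21) gives $\|e_n\|_\infty\le C\sqrt{n+1}$. The second then gives, for every integer $l\ge1$,

$$\sqrt{2n+1}\le C\max_{i\le n+l}\|e_i\|_\infty+C2^{-l}\sqrt{n+l+1}.$$

Fixing $l$ large enough proves the lower bound. The claim for $p<4$ follows from theorem 2 and (23), with $a=0$ and $k=p/2$.

Finally, let $P$ be positive and Hölder continuous. The Bernstein–Szegő theorem [19, theorem 12.1.4] shows that the orthonormal polynomials of the weight $P(x)(x(1-x))^{-1/2}$ are uniformly bounded on $[0,1]$. Theorem 2 then gives $(\mathrm E_\infty)$. □

## References

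[1] Barthelmé S and Usevich K 2021 Spectral properties of kernel matrices in the flat limit *SIAM J. Matrix Anal. Appl.* **42** 17–57

[2] Berman R, Boucksom S and Witt Nyström D 2011 Fekete points and convergence towards equilibrium measures on complex manifolds *Acta Math.* **207** 1–27

[3] Blanchard G and Mücke N 2016 Parallelizing spectral algorithms for kernel learning (arXiv:1610.07487)

[4] Brudnyi Yu A and Ganzburg M I 1973 On an extremal problem for polynomials in $n$ variables *Math. USSR Izv.* **7** 345–56

[5] Cohen A, Davenport M A and Leviatan D 2013 On the stability and accuracy of least squares approximations *Found. Comput. Math.* **13** 819–34

[6] Dommel P and Pichler A 2024 On the approximation of kernel functions (arXiv:2403.06731)

[7] Filonov N and Pushnitski A 2006 Spectral asymptotics of Pauli operators and orthogonal polynomials in complex domains *Commun. Math. Phys.* **264** 759–72

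[8] Guo Z C, Lin S B and Zhou D X 2017 Learning theory of distributed spectral algorithms *Inverse Problems* **33** 074009

[9] Hsu D, Kakade S M and Zhang T 2014 Random design analysis of ridge regression *Found. Comput. Math.* **14** 569–600

[10] Janz D, Akhavan A and Tsybakov A B 2026 Maximum effective dimension and information gain (arXiv:2608.24450)

[11] Klartag B 2006 On convex perturbations with a bounded isotropic constant *Geom. Funct. Anal.* **16** 1274–90

[12] Lin J and Cevher V 2020 Optimal convergence for distributed learning with stochastic gradient methods and spectral algorithms *J. Mach. Learn. Res.* **21** (arXiv:1801.07226)

[13] Lin S B, Guo X and Zhou D X 2017 Distributed learning with regularized least squares *J. Mach. Learn. Res.* **18** (arXiv:1608.03339)

[14] Mendelson S and Neeman J 2010 Regularization in kernel learning *Ann. Stat.* **38** 526–65

[15] Minh H Q, Niyogi P and Yao Y 2006 Mercer's theorem, feature maps, and smoothing *Proc. 19th Annual Conf. on Learning Theory* pp 154–68

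[16] Nevai P, Erdélyi T and Magnus A P 1994 Generalized Jacobi weights, Christoffel functions, and Jacobi polynomials *SIAM J. Math. Anal.* **25** 602–14

[17] Pauwels E, Bach F and Vert J P 2018 Relating leverage scores and density using regularized Christoffel functions *Advances in Neural Information Processing Systems* vol 31

[18] Rakhmanov E A 1980 On a conjecture of V A Steklov in the theory of orthogonal polynomials *Math. USSR Sb.* **36** 549–75

[19] Szegő G 1975 *Orthogonal Polynomials* 4th edn (Providence, RI: American Mathematical Society)

[20] Vakili S, Khezeli K and Picheny V 2021 On information gain and regret bounds in Gaussian process bandits *Proc. 24th Int. Conf. on Artificial Intelligence and Statistics* pp 82–90

[21] Widom H 1964 Asymptotic behavior of the eigenvalues of certain integral equations II *Arch. Ration. Mech. Anal.* **17** 215–29

[22] Yovits M C and Jackson J L 1955 Linear filter optimization with game theory considerations *IRE National Convention Record* part 4 pp 193–9

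[23] Zhang Y, Duchi J and Wainwright M 2015 Divide and conquer kernel ridge regression: a distributed algorithm with minimax optimal rates *J. Mach. Learn. Res.* **16** 3299–340

[24] Zhou D X 2002 The covering number in learning theory *J. Complex.* **18** 739–67
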